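\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Correlation Peaks and Linear Complexity of Binary Sequences: a Proof without Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, G\'omez, G\'omez-P\'erez and Tirkel showed that a periodic binary
sequence of small linear complexity has a full peak in a correlation measure
of small order. They applied the Hamming bound to the dual of a cyclic code.
We prove their theorem in a few lines from the defining recurrence and the
pigeonhole principle, whenever the period and the bound on the order are at
least $2$, as its conclusion requires. The proof includes the case of equality
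in the hypothesis. The same approach gives their two theorems on half peaks, in
the form of slightly sharper inequalities.
\end{abstract}

\section{Introduction}

Let $\cS=(s_i)_{i=0}^{\infty}$ be a sequence over $\F_2$ and let $N\ge1$. The
\emph{$N$th linear complexity} $L(\cS,N)$ is the least length $L\ge0$ of a
recurrence
\begin{equation}\label{eq:rec}
s_{i+L}=c_{L-1}s_{i+L-1}+\dots+c_0s_i,\qquad 0\le i<N-L,
\end{equation}
with coefficients in $\F_2$. When $\cS$ has period $T$, its \emph{linear
complexity} is $L(\cS,2T)$. Allowing any function of $s_i,\dots,s_{i+L-1}$ on
the right of~\eqref{eq:rec} gives the \emph{$N$th maximum-order complexity}
$M(\cS,N)$.

Following Mauduit and S\'ark\"ozy~\cite{MS}, the \emph{correlation measure of
order $k$}, for $1\le k\le N$, is
$$
C_k(\cS,N)=\max\left|\sum_{n=0}^{U-1}(-1)^{s_{n+d_1}+\dots+s_{n+d_k}}\right|,
$$
the maximum running over $U\ge1$ and $0\le d_1<\dots<d_k\le N-U$. For a
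$T$-periodic sequence, the \emph{periodic correlation measure} $\theta_k(\cS)$
is the maximum of the same expression with $U=T$ and $0\le d_1<\dots<d_k<T$.
One speaks of a \emph{full peak} if $\theta_k(\cS)=T$ and of a \emph{half peak}
if $C_k(\cS,N)\ge N/2$.

Small correlation forces large complexity. With $L=L(\cS,N)$ and $M=M(\cS,N)$,
the bounds
$$
L\ge N-\max_{1\le k\le L+1}C_k(\cS,N),\qquad
M\ge N-2^{M+1}\max_{1\le k\le M+1}C_k(\cS,N)
$$
are due to Brandst\"atter and Winterhof~\cite{BW} and to I\c{s}{\i}k and
Winterhof~\cite{IW}, respectively. Chen, G\'omez, G\'omez-P\'erez and
Tirkel~\cite{CGGT} found that the mere absence of peaks already gives strong
lower bounds; see~\cite{W} for a survey. Their main theorem on full peaks,
\cite[Theorem~2]{CGGT}, is proved in four steps. One forms the cyclic code
generated by a period, identifies its dimension with the linear complexity,
computes the dimension of the dual code, and applies the Hamming bound to that
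dual. We know of no other published proof.

In this note we prove that theorem without any of these steps and without
quoting any result. We only use that the blocks of consecutive terms of $\cS$
of a given length have at most $2^L$ different sums. We also obtain the two
aperiodic theorems of~\cite{CGGT}, by taking blocks one term longer than the
largest relevant correlation measure.

The ingredients are old. Lemma~\ref{lem:span} is the easy half of the classical
link between linear recurrences and Hankel matrices~\cite[Chapter~8]{LN}.
Finding a short relation from two equal sums is the idea behind the syndrome
proof of the Hamming bound, and behind the search for sparse parity checks in
cryptanalysis~\cite{MeSt,G}. The closest earlier argument is the proof of the
aperiodic result \cite[Theorem~3]{CGGT}, which applies the pigeonhole principle
to solutions of the recurrence. Our contribution is to apply the count to the
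blocks themselves, so that it settles the periodic theorem too, and to arrange
it so that the cases of equality are covered.

Statements 2--5 below carry the numbers of their counterparts in the arXiv
version of~\cite{CGGT}, to which all our comparisons refer. Logarithms are to
base $2$.

\section{Higher-order correlation measure}

Fix $1\le U\le N$. The \emph{windows} of length $U$ are the vectors
$$
w_d=(s_d,s_{d+1},\dots,s_{d+U-1})\in\F_2^U,\qquad 0\le d\le N-U.
$$
For a set of shifts $D\subseteq\{0,\dots,N-U\}$, put $w_D=\sum_{d\in D}w_d$.
If all coordinates of $w_D$ are equal, the correlation sum with shifts $D$ has
absolute value~$U$. Note also that $w_D+w_E=w_{D\triangle E}$, where
$\triangle$ is the symmetric difference.

\begin{lemma}\label{lem:span}
The sums $w_D$ take at most $2^{L(\cS,N)}$ values.
\end{lemma}

\begin{proof}
Let $L=L(\cS,N)$. Read coordinatewise, Equation~\eqref{eq:rec} says that
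$w_d=c_{L-1}w_{d-1}+\dots+c_0w_{d-L}$ for $L\le d\le N-U$. So all windows, and
all their sums, lie in the span of the $w_d$ with $d<L$.
\end{proof}

We can now prove the main theorem. The conditions $T,t\ge2$ are tacit
in~\cite{CGGT}: the conclusion asks for an order $k$ with
$2\le k\le\min\{t,T\}$.

\begin{theorem}\label{thm:periodic}
Let $T,t\ge2$ be integers and let $\cS$ be a binary sequence of period $T$ and
linear complexity $L$. If
\begin{equation}\label{eq:ball}
\sum_{i=0}^{\lfloor (t-1)/2\rfloor}\binom{T}{i}\ge 2^L,
\end{equation}
then $\theta_k(\cS)=T$ for some $k$ with $1<k\le t$.
\end{theorem}

\begin{proof}
Take $N=2T$ and $U=T$, so that every window is a whole period. If $\cS$ is
zero, $k=2$ works. If $t\ge T$, then $k=T$ works, since every coordinate of
$w_0+\dots+w_{T-1}$ equals $s_0+\dots+s_{T-1}$.

Otherwise, let $r=\lfloor(t-1)/2\rfloor<T$. Take all subsets of
$\{0,\dots,T-1\}$ with at most $r$ elements, and one subset with $r+1$
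elements. By~\eqref{eq:ball} these are more than $2^L$ sets, so by
Lemma~\ref{lem:span} two of them, $D\ne E$, satisfy $w_D=w_E$. Thus
$w_{D\triangle E}=0$, which is a full peak of order
$k=|D\triangle E|\le 2r+1\le t$. Finally $k\neq1$, because no window is zero.
\end{proof}

The proof in~\cite{CGGT} rests on a lemma that assumes strict inequality
in~\eqref{eq:ball}. The one additional set is what takes care of equality, a
case that does occur (see Section~\ref{sec:app}).

In the aperiodic setting, the same count gives an inequality valid for all
binary sequences. Its last assertion contains \cite[Theorem~3]{CGGT}, whose
hypothesis forces $t\le N/2$.

\begin{theorem}\label{thm:aperiodic}
Let $\cS$ be a binary sequence, let $t$ be an integer with $1\le t\le N/2$, and
put $\Gamma=\max_{1\le j\le t}C_{2j}(\cS,N)$. Then
\begin{equation}\label{eq:main}
2^{L(\cS,N)}\ge\binom{N-\Gamma}{t}.
\end{equation}
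In particular, if $\binom{\lfloor N/2\rfloor}{t}\ge2^{L(\cS,N)}$, then
$C_k(\cS,N)\ge N/2$ for some even $k$ with $1<k\le2t$.
\end{theorem}

\begin{proof}
Take $U=\Gamma+1\le N$, which leaves $N-\Gamma$ shifts. Different sets $D,E$ of
$t$ shifts have $w_D\ne w_E$, since otherwise $D\triangle E$ would give a
correlation sum equal to $\Gamma+1$, of even order at most $2t$. So
Lemma~\ref{lem:span} yields~\eqref{eq:main}. If $\Gamma<N/2$, the right side
of~\eqref{eq:main} is strictly larger than $\binom{\lfloor N/2\rfloor}{t}$,
which proves the last assertion.
\end{proof}

For applications, it is convenient to estimate the binomial coefficient.

\begin{cor}\label{cor:bound}
Let $K\ge2$ be even and $K^2<N$. If a binary sequence $\cS$ has
$C_k(\cS,N)<N/2$ for all even $k$ with $2\le k\le K$, then
$$
L(\cS,N)>\frac K2(\log N+1-\log K)-\frac12\log K-2.
$$
\end{cor}

\begin{proof}
Let $t=K/2$. We have $t!\le e\sqrt t\,(t/e)^t$, and
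$(1-K/N)^t\ge1-K^2/(2N)>1/2$ by Bernoulli's inequality.
Hence~\eqref{eq:main} gives
$$
2^{L(\cS,N)}\ge\frac{(N/2-t)^t}{t!}
>\frac{(eN/K)^t}{2e\sqrt t}
>\frac{(2N/K)^{K/2}}{4\sqrt K},
$$
and we take logarithms.
\end{proof}

This hypothesis differs from that of \cite[Corollary~4]{CGGT}, which allows any
$K$ and involves only the orders $k<K$. Some change is necessary. For $K=2$,
the sequence $0101\ldots$ has $C_1(\cS,N)=1$ and $L(\cS,N)\le2$, while the
asserted lower bound grows like $\log N$.

For the maximum-order complexity, single windows take the place of sums.

\begin{theorem}\label{thm:max}
For every binary sequence $\cS$ and every $N\ge2$,
$$
2^{M(\cS,N)}\ge N-C_2(\cS,N).
$$
In particular, $M(\cS,N)\le\log N-1$ implies $C_2(\cS,N)\ge N/2$.
\end{theorem}

\begin{proof}
The $N-C_2(\cS,N)$ windows of length $U=C_2(\cS,N)+1$ are pairwise different,
since two equal ones would give a correlation sum of order $2$ equal to $U$.
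By the recurrence, each is determined by its first $\min\{U,M(\cS,N)\}$
coordinates.
\end{proof}

In \cite[Theorem~5]{CGGT} the half peak is obtained for $M(\cS,N)\le\log N-2$,
from a bound on the period of a shift register. Up to an additive constant, the
inequality of Theorem~\ref{thm:max} already appears in
\cite[Section~2]{CCOW}, where it is attributed to~\cite{CGGT}.

\section{Some applications}\label{sec:app}

Both conclusions below are known. The first illustrates equality in
Theorem~\ref{thm:periodic}, and the second shows how the amended
Corollary~\ref{cor:bound} is used.

\medskip
\textbf{$m$-sequences}. An $m$-sequence of degree $\ell\ge2$ has
$T=2^\ell-1$, $L=\ell$ and $\theta_2(\cS)=1$; see~\cite{GG}. For $t=3$, both
sides of~\eqref{eq:ball} equal $2^\ell$. Theorem~\ref{thm:periodic} therefore
gives the familiar full peak of order $3$, listed first in
\cite[Table~1]{CGGT}. As there is no full peak of order $2$, the additional set
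in our proof cannot be omitted.

\medskip
\textbf{Hall's sextic residue sequence}. Let $T\equiv1\pmod 6$ be prime and let
$g$ be a primitive root modulo $T$. The $n$th term of the binary sequence $\cH$
is $1$ exactly when $n\equiv g^j\pmod T$ for some $j\equiv0,1,3\pmod6$. Aly and
Winterhof~\cite{AW} proved that
$$
C_k(\cH,N)=O\bigl((14/3)^k\,k\sqrt T\log T\bigr)\qquad\text{for }N\le T.
$$
Fix $0<\varepsilon\le1/2$, let $T^{1/2+\varepsilon}\le N\le T$, and choose
$K=2\lfloor\varepsilon(\log T)/8\rfloor$. For $k\le K$ we have
$(14/3)^k\le8^K\le T^{3\varepsilon/4}$, so $C_k(\cH,N)<N/2$ once $T$ is large
in terms of $\varepsilon$. For such $T$ and $N$, Corollary~\ref{cor:bound}
recovers the bound $L(\cH,N)\gg_\varepsilon(\log N)^2$ of
\cite[Corollary~6]{CGGT}.

\section{Conclusions}

The full-peak theorem of~\cite{CGGT} needs only the fact that $L$ vectors over
$\F_2$ span at most $2^L$ vectors. The exact dimension of the cyclic code, its
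dual and the Hamming bound can all be left out. For the two half-peak theorems,
whose original proofs were already elementary, the saving is smaller. There,
the choice of window length removes the auxiliary recurrent sequences and the
bound on the period, and it gives inequalities that hold whatever the size of
the correlation measures.

\end{document}
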